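# Method Noise of the Total Variation Posterior Expectation: Bounds and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The TV-LSE denoiser of Louchet and Moisan is the posterior mean under a Total Variation prior. Like the Rudin-Osher-Fatemi model, it is calibrated through its method noise, the root mean square difference between input and output. This presumes that the method noise increases with the regularization parameter. We show that it does not, and we determine how large the failure can be. For any convex Lipschitz prior potential and noise parameter $\sigma$, a method noise $m$ can never be followed by a value below $m-\sigma^2/m$. Over the class of norm potentials considered by Louchet and Moisan, this is the only constraint, up to approximation. For the $\ell^1$ scheme of Total Variation on large square domains, the method noise can fall from $\sigma/9$ to almost zero, and the discrepancy equation can have arbitrarily many solutions, even for noisy data with known variance. For the $\ell^2$ scheme, a linear ramp on an elongated domain is a counterexample. We also answer their question on the limit $\sigma\to\infty$ at fixed method noise: every limit image is produced by a linear averaging filter from a one-parameter family, and the limit is unique for periodic boundary conditions.

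**Keywords:** Image denoising, total variation, posterior mean, method noise, discrepancy principle, log-concave measures, entropic repulsion.

## 1 Introduction

Let $v$ be a gray-level image on a rectangle $\Omega\subset\mathbb Z^2$ with $n$ pixels. The Rudin-Osher-Fatemi (ROF) model [14] restores $v$ by minimizing
$$E_{v,\lambda}(u)=\|u-v\|^2+\lambda\,TV(u).$$
Louchet and Moisan [10] replace the minimizer with the mean $S_{\lambda,\sigma}(v)$ of the density proportional to $\exp(-E_{v,\lambda}/2\sigma^2)$. They prove that this estimator, called TV-LSE, is a proximity operator and produces no staircasing. The amount of denoising is measured by the *method noise*
$$m_v(\lambda,\sigma)=n^{-1/2}\,\|v-S_{\lambda,\sigma}(v)\|.$$

**Calibration by the method noise.** For ROF, the method noise is nondecreasing in $\lambda$ [3]. This justifies the discrepancy principle [12], which chooses $\lambda$ so that the method noise equals the noise level. The comparisons in [10] are also made at equal method noise. Section 4.3 of that paper contains two assertions, made in passing and without proof:

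- **(U)** when $\sigma$ is fixed, no level of method noise is attained by two different values of $\lambda$;
- **(I)** the value of $\lambda$ attaining a given level is an increasing function of $\sigma$.

It also asks what becomes of the denoised image when $\sigma\to\infty$ and the level is held fixed.

**Results.** Both assertions are false in general (no theorem of [10] depends on them). We first show that a weaker property holds for every convex Lipschitz potential. If $\lambda_1<\lambda_2$ and $m_i=m_v(\lambda_i,\sigma)$, then
$$m_1(m_1-m_2)\le\sigma^2 .\tag{1}$$
The analysis of [10] covers every norm on zero-mean images. Over this class, (1) describes exactly the closure of the set of finite sequences of method noises (Theorems 1 and 2).

We then turn to Total Variation itself. With the $\ell^1$ scheme, a large staircase image with high steps contradicts (U) and (I), and its method noise drops by a fixed fraction of $\sigma$, the largest order that (1) allows (Theorem 3). Combining staircases, we approximate any finite sequence of method noises whose squares sum to at most $\sigma^2/70$. The construction survives the addition of noise (Theorem 4). With the $\ell^2$ scheme, we disprove (U) on elongated domains (Theorem 5).

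Finally, we characterize the limit $\sigma\to\infty$. For periodic boundary conditions, a fixed image and a fixed level, (U) and (I) become true when $\sigma$ is large (Theorem 6).

**Earlier work.** The closest estimates that we know of are those of Dalalyan, Grappin and Paris [5, Proposition 2] and Darbon and Langlois [6]. They imply that the posterior mean is within $\sigma\sqrt n$ of the mode. This gives $m_1-m_2\le2\sigma$, but does not decide whether a decrease can occur. Our proof of (1) combines an integration by parts, as in [5], with the classical synchronous coupling of diffusions [4].

The staircase example adapts an idea from physics due to Helfrich [7]: fluctuating layers repel each other, and the repulsion weakens as they stiffen. For Theorem 6 we borrow the use of Gaussian mixtures and positive association from the study of gradient fields [1, 15]. Lassas and Siltanen [9] found a linear limit of the TV posterior mean in another regime, the grid refinement of one-dimensional signals.

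**Outline of the paper.** Section 2 fixes notation and tools. Section 3 proves (1) and its optimality. The counterexamples for Total Variation are built in Section 4, and Section 5 treats the limit $\sigma\to\infty$. Two technical estimates are proved in the Appendix.

## 2 The TV-LSE model and its method noise

### 2.1 Notation

Let $Du=(D_1u,D_2u)$ be the forward differences of $u$, a difference being zero when it leaves $\Omega$. We set $TV(u)=\sum_\Omega|Du|$, where $|\cdot|$ is the $\ell^1$ or the $\ell^2$ norm of $\mathbb R^2$.

The definitions of $S_{\lambda,\sigma}$ and $m_v$ extend to any convex Lipschitz potential $J$ in place of $TV$. We call $J$ *admissible* if it is a norm on zero-mean images and is unchanged by the addition of constants. Such potentials satisfy assumptions (A1)–(A4) of [10, Appendix A.1].

For Total Variation, $m_v(\cdot,\sigma)$ is continuous. By [10, Theorem 1], it tends to $0$ as $\lambda\to0$ and to $n^{-1/2}\|v-\bar v\|$ as $\lambda\to\infty$, where $\bar v$ is the average of $v$.

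Since $m_v(\lambda,\sigma)=\sigma\, m_{v/\sigma}(\lambda/\sigma,1)$, we take $\sigma=1$ in the proofs of Sections 3 and 4. We write
$$b=\frac{\lambda}{2\sigma},$$
so that the posterior density is then proportional to $\exp(-\frac12\|u-v\|^2-bJ(u))$. The letters $c,C$ denote positive absolute constants, and $t_-=\max(-t,0)$.

### 2.2 Standard tools

**Lemma 1** *Let $f$ be convex and Lipschitz on $\mathbb R^n$. Let $W$ have density proportional to $e^{-V}$, where $V(w)=\frac12\|w-z\|^2+f(w)$, and put $g(z)=\mathbb EW$.*

*(i) For every Lipschitz vector field $X$, $\ \mathbb E\langle\nabla V(W),X(W)\rangle=\mathbb E\operatorname{div}X(W)$.*

*(ii) For every $L$-Lipschitz $F$, $\operatorname{Var}F(W)\le L^2$. Moreover $\mathbb Ee^{\langle a,W-\mathbb EW\rangle}\le e^{\|a\|^2/2}$ for all $a$.*

*(iii) The Jacobian of $g$ is $\operatorname{Cov}W$, and $\|g(z)-g(z')\|^2\le\langle z-z',g(z)-g(z')\rangle$.*

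*(iv) If $\tilde f$ is convex and $\tilde f-f$ is $L$-Lipschitz, then replacing $f$ by $\tilde f$ moves $g(z)$ by at most $L$.*

**Proof —** Item (i) is an integration by parts. The variance bound is the Brascamp–Lieb inequality [2]. Applied to exponential tilts, it bounds the Hessian of the log-Laplace transform by the identity, which completes (ii). Item (iii) follows by differentiation and $0\le\operatorname{Cov}W\le I$. For (iv), use the potentials $f+t(\tilde f-f)$, $t\in[0,1]$. For a unit vector $a$, the derivative of $\mathbb E\langle a,W\rangle$ is $-\operatorname{Cov}(\langle a,W\rangle,(\tilde f-f)(W))$, which is at most $L$ in absolute value by (ii). □

## 3 How far the method noise can decrease

### 3.1 A general bound

**Theorem 1** *Let $J$ be convex and Lipschitz, let $0<\lambda_1<\lambda_2$, and put $m_i=m_v(\lambda_i,\sigma)$. Then*
$$m_1(m_1-m_2)\le\sigma^2\,\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1}.$$
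*In particular, (1) holds and $m_1-m_2<\sigma$.*

**Proof —** Convolution with a narrow Gaussian approximates $J$ uniformly, so we may assume that $\nabla J$ is Lipschitz. Put $\theta=b_1/b_2$ and $V_i(x)=\frac12\|x\|^2+b_iJ(v+x)$. By convexity of $J$,
$$\langle\nabla V_1(x_1)-\theta\nabla V_2(x_2),\,x_1-x_2\rangle\ge\langle x_1-\theta x_2,\,x_1-x_2\rangle.\tag{2}$$
Let $X_i$ have density proportional to $e^{-V_i}$, and set
$$a_i=\mathbb EX_i,\qquad s_i^2=\mathbb E\|X_i-a_i\|^2,\qquad Q=\langle a_1-\theta a_2,a_1-a_2\rangle .$$
Thus $\|a_i\|=\sqrt n\,m_i$. We average (2) under two couplings.

If $X_1$ and $X_2$ are independent, the left side of (2) has expectation $n(1+\theta)$ by Lemma 1(i). Hence
$$Q+s_1^2+\theta s_2^2\le n(1+\theta).\tag{3}$$

Next, run the diffusions
$$dX_1=-\nabla V_1(X_1)\,dt+\sqrt2\,dB_t,\qquad dX_2=-\theta\nabla V_2(X_2)\,dt+\sqrt{2\theta}\,dB_t$$
with the same Brownian motion, each started from its invariant law, which is proportional to $e^{-V_i}$. Itô's formula, (2) and the Cauchy–Schwarz inequality give
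$$\frac{d}{dt}\,\frac12\mathbb E\|X_1-X_2\|^2\le n(1-\sqrt\theta)^2-\big(Q+s_1^2+\theta s_2^2-(1+\theta)s_1s_2\big).$$
The right side does not depend on time. It cannot be negative, since $\mathbb E\|X_1-X_2\|^2\geq 0$ at all times. Therefore
$$Q+s_1^2+\theta s_2^2-(1+\theta)s_1s_2\le n(1+\theta-2\sqrt\theta).\tag{4}$$

Take the convex combination of (3) and (4) with weight $2\sqrt\theta/(1+\theta)$ on (4):
$$Q+(s_1-\sqrt\theta\,s_2)^2\le n\,\frac{(1-\theta)^2}{1+\theta}.$$
We may assume $m_1>m_2$. By Cauchy–Schwarz,
$$Q\ge n(m_1-\theta m_2)(m_1-m_2)\ge n(1-\theta)\,m_1(m_1-m_2),$$
and the result follows. □

### 3.2 There is no other constraint

**Theorem 2** *Let $\varepsilon>0$, and let $\mu_1,\dots,\mu_K\ge0$ satisfy*
$$\mu_i(\mu_i-\mu_j)\le\sigma^2\qquad\text{for all } i<j.\tag{5}$$
*For every large enough $n$, there are an admissible potential, an image $v$ with $n$ pixels, and parameters $\lambda_1<\dots<\lambda_K$ such that $|m_v(\lambda_i,\sigma)-\mu_i|\le\varepsilon$ for all $i$.*

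By Theorem 1, condition (5) is also necessary for such approximations to exist for every $\varepsilon$. Every sequence with values in $[0,\sigma]$ satisfies it. In particular, the supremum of $m_1-m_2$ over admissible potentials is exactly $\sigma$.

**Proof —** After multiplying the $\mu_i$ by a factor slightly below $1$, we may assume that (5) is strict. For a small $\eta>0$, the numbers $r_i=\min_{j\ge i}\mu_j-\eta$ are nondecreasing and satisfy
$$r_i<\mu_i,\qquad \mu_i(\mu_i-r_i)\le1.$$
Fix $T>\max_i\mu_i$. On $[r_i,2T-r_i]$, consider the concave function
$$\rho_i(s)=\min(s-r_i,\ \mu_i-r_i,\ 2T-r_i-s).$$
The strictly concave function $\Phi_i(s)=-s^2/2+\log\rho_i(s)$ is maximal at $\mu_i$. Indeed, its left and right derivatives there are $-\mu_i+1/(\mu_i-r_i)\ge0$ and $-\mu_i\le0$.

The ratio $\rho_{i+1}/\rho_i$ is bounded where $\rho_{i+1}>0$. We can therefore choose $\epsilon_i>0$, independent of $d$, such that $\epsilon_i\rho_i\le1$ and the symmetric convex bodies
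$$\mathcal K_i=\{(\sqrt d\,(s-T),\,y)\in\mathbb R\times\mathbb R^d:\ r_i\le s\le 2T-r_i,\ \|y\|\le\epsilon_i\rho_i(s)\}$$
decrease with $i$.

Let $v_0=(-\sqrt d\,T,0)$, and condition $\mathcal N(v_0,I)$ on $\mathcal K_i$. Then $y$ has mean zero, and the density of $s$ is proportional to $e^{d\Phi_i(s)}$ times a factor in $[e^{-1/2},1]$. So $s$ concentrates at $\mu_i$ as $d\to\infty$, and the conditional mean is at distance $(\mu_i+o(1))\sqrt d$ from $v_0$. Fix $d=n-3$ large.

It remains to realize these conditioned laws as posteriors. Let $\|\cdot\|_{\mathcal K_j}$ be the gauge of $\mathcal K_j$, and set
$$J_0(z)=\sum_{j=1}^KA^{-2j}\max(1,\|z\|_{\mathcal K_j}),\qquad b_i=A^{2i+1}.$$
As $A\to\infty$, $\exp(-b_i(J_0-J_0(0)))$ converges pointwise and boundedly to the indicator of $\mathcal K_1\cap\dots\cap\mathcal K_i=\mathcal K_i$. The posterior means for the datum $v_0$ thus converge to the conditional means above. Fix $A$ large.

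Finally, consider on $\mathbb R^{d+1}\times\mathbb R$ the norm
$$J(z,t)=\sum_{j=1}^KA^{-2j}\max(\delta|t|,\|z\|_{\mathcal K_j})$$
and the datum $(v_0,1/\delta)$. As $\delta\to0$, the posterior law of $(z,t-1/\delta)$ converges to the product of the posterior for $J_0$ and $\mathcal N(0,1)$. The means converge too, by dominated convergence. We take $\delta$ small and identify $\mathbb R^{d+2}$ isometrically with the zero-mean images. The constant component contributes nothing to the method noise. □

## 4 Counterexamples for Total Variation

The potentials of Theorem 2 are artificial. We now show that drops of order $\sigma$ occur for Total Variation. Sections 4.1 to 4.3 use the $\ell^1$ scheme.

### 4.1 One step of a staircase

On the strip $\{1,\dots,k\}\times\{1,\dots,N\}$, define
$$B(w)=2\sum(D_1w)_-+\sum|D_2w|=TV(w)-\sum_y\big(w(k,y)-w(1,y)\big).\tag{6}$$
This is the energy of a perturbation of a plateau that has a much darker region on its left and a much brighter one on its right. Let $g(z)$ be the mean of the density proportional to $\exp(-\frac12\|w-z\|^2-bB(w))$, and put
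$$\gamma(k,b)=\frac{\|g(0)\|^2}{kN}.$$
By symmetry, $\gamma(1,b)=0$.

The first term of (6) encourages the columns to be ordered, so their fluctuations push them apart. The second term makes each column rigid when $b$ is large, which removes the repulsion. The next lemma quantifies both effects.

**Lemma 2** *Let $1\le b\le N$. Then*

*(i) $\gamma(k,b)\le\min(1,\,2b^2/k)$;*

*(ii) $\gamma(k,b)\le Ck^2b^{-1/2}$;*

*(iii) if $k=4b\ge8$, then $\sqrt{\gamma(k,b)}\ge\frac1{3e}-b\sqrt{2/N}$.*

**Proof —** Lemma 1(i) with $X(w)=w$ gives $\mathbb E\|W\|^2+b\,\mathbb EB(W)=kN$, so $\gamma\le1$. Removing the linear term from the right side of (6) makes the mean vanish. Lemma 1(iv) then gives $\|g(0)\|\le b\sqrt{2N}$, which proves (i). Item (ii) is proved in Appendix A.1.

For (iii), add $\sum_x|w(x,N)-w(x,1)|$ to $B$. By Lemma 1(iv), this changes $\sqrt\gamma$ by at most $b\sqrt{2/N}$. The new law is invariant under cyclic vertical shifts, so $\mathbb EW(x,y)=g_x$ depends only on $x$. Lemma 1(i) with a constant field gives $\sum_xg_x=0$. Put $M^2=k^{-1}\sum_xg_x^2$. We must show that $M\ge1/(3e)$, and we may assume $M<1/e$.

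Fix $x<k$ and let $Y=W(x+1,y)-W(x,y)$. Apply Lemma 1(i) to the constant field equal to the indicator of the columns to the right of $x$:
$$2b\,\mathbb P(Y<0)=\sum_{x'>x}g_{x'}\le\frac12\sum_{x'}|g_{x'}|\le\frac{kM}2 .$$
Thus $\mathbb P(Y<0)\le M$.

We next bound the density of $Y$. Let $\partial$ be the derivative with respect to $w(x+1,y)$. The variable $\partial V(W)=W(x+1,y)+b\,\partial B(W)$ is centered, and $|\partial B|\le4$. By Lemma 1(ii), its standard deviation is at most $1+4b=k+1$. Apply Lemma 1(i) to the field whose only nonzero coordinate, at $(x+1,y)$, is $Y-t$ truncated to $[-\epsilon,\epsilon]$. This gives $\mathbb P(|Y-t|<\epsilon)\le\epsilon(k+1)$, so the density of $Y$ is at most $(k+1)/2$.

The variable $Y$ is log-concave [13], hence $\mathbb P(Y\le\mathbb EY)\ge1/e$ by Grünbaum's inequality (see [11]). It follows that $\mathbb EY>0$ and
$$g_{x+1}-g_x=\mathbb EY\ge a:=\frac{2\,(1/e-M)}{k+1}.$$
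A sequence of length $k$ with increments at least $a$ has variance at least $a^2(k^2-1)/12$. Therefore
$$M\ge\Big(\frac1e-M\Big)\sqrt{\frac{k-1}{3(k+1)}}\ge\frac12\Big(\frac1e-M\Big),$$
that is, $M\ge1/(3e)$. □

For large $b$, noise in the data simply adds its own energy to that of the residual.

**Lemma 3** *Let $1\le b\le N$ and let $\xi$ be a standard Gaussian white noise on the strip. Then*
$$\mathbb E\,\Big|\,\|\xi-g(\xi)\|^2-\|\xi\|^2-\|g(0)\|^2\Big|\le C\,kN\,b^{-1/12}.$$

The proof is given in Appendix A.2.

### 4.2 Staircase images

Let $\Omega=\{1,\dots,N\}^2$. Partition its columns, from left to right, into strips followed by single columns that we call *steep* (there may be none). Let $\iota(x)$ be the rank of the part containing column $x$, and define
$$u_0(x,y)=2N\iota(x)+y\,\mathbb 1_{\{x\text{ is steep}\}}.$$
For an image $\xi$, let $\tilde R(\xi)$ be equal to $\xi_S-g(\xi_S)$ on each strip $S$, and to $0$ on the steep columns.

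**Lemma 4** *For every $\xi$ and every $b>0$,*
$$\limsup_{h\to\infty}\Big|\,m_{hu_0+\xi}(2b,1)-\frac{\|\tilde R(\xi)\|}N\Big|\le\frac{3b}{\sqrt N}.$$

**Proof —** Use $|t|=2t_-+t$ on the horizontal edges inside the strips, and telescope. As $h\to\infty$,
$$TV(hu_0+w)-TV(hu_0)\longrightarrow\sum_SB(w_S)+\Lambda(w),$$
where
$$\Lambda(w)=\sum_y\big(w(N,y)-w(1,y)\big)+\sum_{x\text{ steep}}\big(w(x,N)-w(x,1)\big).$$
The left side is bounded in absolute value by $TV(w)$, so the posterior mean of $w=u-hu_0$ converges. Without $\Lambda$, the limit law is a product over the strips and the steep pixels, and its residual is $\tilde R(\xi)$. Since $\Lambda$ is $3\sqrt N$-Lipschitz, Lemma 1(iv) concludes. □

**Theorem 3 (A staircase contradicts (U) and (I))** *Use the $\ell^1$ scheme and fix $\sigma>0$. Let $N$ be a large enough multiple of $8$, and let $v(x,y)=h\lceil x/8\rceil$ on $\{1,\dots,N\}^2$, with $h$ large enough in terms of $N$ and $\sigma$. Then*
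$$m_v(4\sigma,\sigma)>\frac\sigma9,\qquad m_v(2\sigma N^{2/5},\sigma)\le C\sigma N^{-1/10}.\tag{7}$$
*The equation $m_v(\lambda,\sigma)=\sigma/9$ has at least three solutions, one of which is below $4\sigma$. For $0<\sigma'\le\sigma/18$, every solution of $m_v(\lambda,\sigma')=\sigma/9$ satisfies $\lambda\ge\sigma\sqrt{2N}/18$.*

**Proof —** Apply Lemma 4 with $\xi=0$ and strips of width $8$. Lemma 2(iii) with $b=2$ gives the first bound, because $3e<9$. Lemma 2(ii) with $b=N^{2/5}$ gives the second. Continuity and the limits at $\lambda=0$ and $\lambda=\infty$ then provide three solutions.

For the last claim, normalize by $\sigma'$. The function $w\mapsto TV(v+w)-TV(v)-\Lambda(w)$ is convex and minimal at $0$. With $b$ times this function as potential, Lemma 1(i) gives $\mathbb E\|W\|^2\le N^2$. Here $\Lambda$ is $\sqrt{2N}$-Lipschitz, so Lemma 1(iv) yields, in the original units,
$$m_v(\lambda,\sigma')\le\sigma'+\frac{\lambda}{\sqrt{2N}}.\qquad\square$$

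### 4.3 Arbitrary oscillations and the discrepancy principle

By Lemma 2, a step of width $k$ contributes to the method noise at $b=k/4$, but hardly at all when $b$ is far smaller or far larger. Steps of very different widths can thus be controlled separately.

**Theorem 4** *Use the $\ell^1$ scheme. Let $\varepsilon>0$, $\alpha\in[0,1]$ and $\mu_1,\dots,\mu_K\ge0$, with $\sum_i\mu_i^2\le\alpha\sigma^2/70$. There are $\lambda_1<\dots<\lambda_K$ and, for every large enough $N$, an $N\times N$ image $u$ such that*
$$\big|m_u(\lambda_i,\sigma)^2-\mu_i^2\big|\le\varepsilon\sigma^2\quad\text{for all }i.$$
*Moreover, if $v=u+\sigma\xi$ with $\xi$ a standard Gaussian white noise, then with probability at least $1-\varepsilon$,*
$$\big|m_v(\lambda_i,\sigma)^2-\alpha\sigma^2-\mu_i^2\big|\le\varepsilon\sigma^2\quad\text{for all }i.$$

**Proof —** Take a large integer $b_1$, and put $b_{i+1}=b_i^5$, $k_i=4b_i$ and $\lambda_i=2b_i$. Lemma 2(i) for $j>i$ and Lemma 2(ii) for $j<i$ give
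$$\gamma(k_j,b_i)\le Cb_1^{-1/2}\qquad(j\ne i).$$
Since $9e^2<70$, Lemma 2(iii) gives $\gamma(k_i,b_i)\ge1/70$ for large $N$. The fractions $f_i=\mu_i^2/\gamma(k_i,b_i)$ therefore sum to at most $\alpha$.

Use $\lfloor f_iN/k_i\rfloor$ strips of width $k_i$ for each $i$. Add strips of width $1$ until $\lfloor\alpha N\rfloor$ columns are covered, and make the remaining columns steep. At $b=b_i$, as $N\to\infty$,
$$N^{-2}\|\tilde R(0)\|^2=\sum_jf_j\,\gamma(k_j,b_i)+o(1)=\mu_i^2+O(b_1^{-1/2})+o(1).$$
Summing Lemma 3 over the strips and using the law of large numbers, we get
$$\mathbb E\,\Big|N^{-2}\|\tilde R(\xi)\|^2-\alpha-N^{-2}\|\tilde R(0)\|^2\Big|\le Cb_1^{-1/12}+o(1).$$
Choose $b_1$ large in terms of $K$ and $\varepsilon$, then $N$ large. By Markov's inequality and a union bound, both conclusions hold with $\varepsilon/2$ for $N^{-1}\|\tilde R\|$ in place of the method noise. Lemma 4 holds for each $\xi$, hence in probability. It transfers the conclusions to $u=hu_0$ for large $h$. □

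**Corollary 1** *Use the $\ell^1$ scheme. For every integer $p\geq1$, every $\varepsilon>0$ and every large enough $N$, there is an $N\times N$ image $u$ with the following property. If $v$ is $u$ plus a Gaussian white noise of variance $\sigma^2$, then with probability at least $1-\varepsilon$ the discrepancy equation $m_v(\lambda,\sigma)=\sigma$ has at least $2p$ solutions.*

**Proof —** Apply Theorem 4 with $K=2p+1$ and $\alpha=1-1/(160p)$. Take $\mu_i=0$ for odd $i$ and $\mu_i^2=\sigma^2/(80p)$ for even $i$, with a tolerance smaller than both $\varepsilon$ and $1/(160p)$. The signs of $m_v(\lambda_i,\sigma)-\sigma$ then alternate. □

### 4.4 The $\ell^2$ scheme

Here we use another mechanism. The two forward differences at a pixel are correlated, so for small $\lambda$ a horizontal ramp creates a vertical force. For large $\lambda$ the rows are tied together, and this force has almost no effect.

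**Theorem 5** *Use the $\ell^2$ scheme, and let $v(x,y)=\sigma x$ on $\{1,\dots,L\}\times\{1,\dots,H\}$, with $H\ge2$. There is an absolute constant $b_0\in(0,1)$ such that, for $L\ge C$,*
$$m_v(2b_0\sigma,\sigma)\ge c\,\sigma H^{-1/2},\qquad m_v(2\sigma L^{1/3},\sigma)\le C\sigma HL^{-1/6}.$$
*Hence, if $L/H^9$ exceeds an absolute constant, some level is attained by at least three values of $\lambda$.*

**Proof —** Let $U=v+W$ follow the posterior law. Lemma 1(i), applied to the indicator of the row $y=1$, gives
$$\sum_x\mathbb EW(x,1)=b\sum_xq_x,\qquad q_x=\mathbb E\,\frac{D_2U(x,1)}{|DU(x,1)|}.\tag{8}$$
Let $x<L$. At $b=0$ we have $DU(x,1)=(1+Y/2+Z,\,Y)$, with $Y$ and $Z$ independent centered Gaussian variables. For $y\neq0$, the function
$$t\mapsto\mathbb E\big((t+Z)^2+y^2\big)^{-1/2}$$
is even and strictly decreasing in $|t|$, as a convolution of two such functions. For $y>0$ we have $|1+y/2|>|1-y/2|$. Pairing the values $Y=\pm y$ shows that $q_x$ equals a negative absolute constant at $b=0$.

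For $b>0$, condition on all pixels but the three that enter $DU(x,1)$. The conditional law of these three coordinates of $W$ is a standard Gaussian reweighted by $e^{-bF}$, where $F$ is $C$-Lipschitz. It is within $Cb$ of the Gaussian in total variation distance, uniformly in the conditioning. So $q_x\le-c$ for all $x<L$ at some absolute $b_0$. Since $|q_L|\le1$, (8) gives $\|\mathbb EW\|\ge c\sqrt L$, which is the first bound.

Now let $b\ge1$. Let $\tilde D$ be the gradient with periodic horizontal differences, put $\zeta=(1,0)+\tilde Dw$, and define
$$\tilde B(w)=\sum_\Omega(|\zeta|-\zeta_1)=\sum_\Omega|\zeta|-n .$$
Up to a constant, $TV(v+w)$ and $\tilde B(w)$ differ only in the $H$ terms of the last column. Their difference is thus $C\sqrt H$-Lipschitz. By Lemma 1(iv), passing to $\tilde B$ changes the method noise by at most $Cb/\sqrt L$.

Under the potential $b\tilde B$, the mean $\mathbb EW(x,y)=g_y$ depends only on $y$, and $\sum_yg_y=0$. Convexity gives $\langle\nabla\tilde B(w),w\rangle\ge\tilde B(w)$, so $\mathbb E\tilde B\le n/b$ by Lemma 1(i). Since $\zeta_2^2\le2|\zeta|(|\zeta|-\zeta_1)$, the Cauchy–Schwarz inequality yields
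$$L\sum_y|g_{y+1}-g_y|\le\sum_\Omega\mathbb E|\zeta_2|\le\sqrt{2(n+\mathbb E\tilde B)\,\mathbb E\tilde B}\le\frac{2n}{\sqrt b}.$$
Hence $\max_y|g_y|\le2H/\sqrt b$, and $m_v(2b,1)\le2H/\sqrt b+Cb/\sqrt L$. Taking $b=L^{1/3}$ gives the second bound. The three values of $\lambda$ follow by continuity, as in Theorem 3. □

For $H=2$ and large $L$, the drop is again of order $\sigma$.

## 5 The limit $\sigma\to\infty$ at fixed method noise

For either scheme, let $\Gamma_b$ be the covariance matrix of the density proportional to
$$\exp\Big(-\frac12\|w\|^2-b\,TV(w)\Big).$$

**Theorem 6** *Fix an image $v$ and a level $0<\mu<n^{-1/2}\|v-\bar v\|$. For each $\sigma$, let $\lambda(\sigma)$ be any solution of $m_v(\lambda,\sigma)=\mu$.*

*(i) The matrix $\Gamma_b$ is symmetric, its entries are nonnegative, and its rows sum to $1$.*

*(ii) The set $\mathcal B=\{b>0:\ \|v-\Gamma_bv\|=\mu\sqrt n\}$ is finite and nonempty. As $\sigma\to\infty$, the distance from $\big(\lambda(\sigma)/2\sigma,\ S_{\lambda(\sigma),\sigma}(v)\big)$ to $\{(b,\Gamma_bv):b\in\mathcal B\}$ tends to zero.*

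*(iii) With periodic boundary conditions, $\Gamma_b$ is a convolution and $\mathcal B$ has a single element $b_*$. For large $\sigma$, the solution $\lambda(\sigma)$ is unique and increasing, and*
$$\lambda(\sigma)=2b_*\sigma+O(\sigma^{-1}),\qquad S_{\lambda(\sigma),\sigma}(v)=\Gamma_{b_*}v+O(\sigma^{-2}),$$
*with constants depending on $\Omega$, $v$ and $\mu$.*

**Proof —** (i) Write $TV(w)=\sum_j\|G_jw\|$, where $G_j$ extracts one difference ($\ell^1$ scheme) or the differences at one pixel ($\ell^2$ scheme). Apply to each term the identity
$$e^{-br}=\frac b{\sqrt{2\pi}}\int_0^\infty\tau^{-1/2}\,e^{-r^2/2\tau-b^2\tau/2}\,d\tau .$$
We obtain $\Gamma_b=\mathbb E\,\Sigma_\tau$, where $\Sigma_\tau=(I+\sum_jG_j^TG_j/\tau_j)^{-1}$ and $\tau$ has density proportional to
$$(\det\Sigma_\tau)^{1/2}\prod_j\tau_j^{-1/2}e^{-b^2\tau_j/2}.\tag{9}$$
Each $\Sigma_\tau$ is the resolvent of a weighted graph Laplacian. It has the properties stated in (i), and so does its average.

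(ii) Let $\Gamma(b,z)$ be the covariance of the density proportional to $\exp(-\frac12\|w-z\|^2-b\,TV(w))$. It is real-analytic in $(b,z)$ and even in $z$. By scaling and Lemma 1(iii),
$$S_{2b\sigma,\sigma}(v)=\Psi(b,1/\sigma),\qquad\text{where}\quad\Psi(b,\epsilon)=\int_0^1\Gamma(b,t\epsilon v)\,v\,dt .$$
We have $\Psi(b,0)=\Gamma_bv$ and $\Psi(0,\epsilon)=v$.

As $b\to\infty$, $\Gamma(b,z)$ tends to the orthogonal projection onto constant images, uniformly for $\|z\|\le1$. Indeed, the constant component of $w$ is an independent Gaussian of unit variance. The zero-mean component, multiplied by $b$, has density proportional to
$$\exp\big(-TV(y)-\|y\|^2/2b^2+\langle z,y\rangle/b\big).$$
Its second moments stay bounded, because $TV$ is a norm on zero-mean images.

Consequently, for all small $\epsilon$, the solutions $b$ of $\|v-\Psi(b,\epsilon)\|=\mu\sqrt n$ exist and lie in a fixed compact subset of $(0,\infty)$. At $\epsilon=0$ they are finitely many by analyticity. Continuity of $\Psi$ gives (ii).

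(iii) The arguments above also apply on the torus. Let $a$ be a nonconstant image and put $F(\tau)=\langle a,\Sigma_\tau a\rangle$. By (9),
$$\frac d{db}\langle a,\Gamma_ba\rangle=-b\sum_j\operatorname{Cov}(F,\tau_j).\tag{10}$$
For $i\ne j$, the mixed derivative in $\tau_i,\tau_j$ of the logarithm of (9) is
$$\frac{\operatorname{tr}(\Sigma_\tau G_i^TG_i\Sigma_\tau G_j^TG_j)}{2\tau_i^2\tau_j^2}\ge0 .$$
The density is thus log-supermodular. By [8], the conditional law of the other coordinates given $\tau_j$ is stochastically nondecreasing in $\tau_j$.

Also, $\partial F/\partial\tau_j=\|G_j\Sigma_\tau a\|^2/\tau_j^2\ge0$. Since $\Sigma_\tau a$ is nonconstant, one of these analytic functions is positive almost everywhere. Hence $\mathbb E[F\,|\,\tau_j]$ is nondecreasing for every $j$ and strictly increasing for some $j$. It follows that (10) is negative.

By translation invariance, $\Gamma_b$ is a convolution. We have just shown that its Fourier multipliers $\hat\Gamma_b(\omega)$, $\omega\ne0$, have negative derivative for $b>0$. They equal $1$ at $b=0$. Therefore
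$$\|v-\Gamma_bv\|^2=\sum_{\omega\ne0}\big(1-\hat\Gamma_b(\omega)\big)^2|\hat v(\omega)|^2$$
has positive derivative for $b>0$, and $\mathcal B=\{b_*\}$. By (ii) and the implicit function theorem, there is a unique solution $b(\epsilon)$ for small $\epsilon$, and it is analytic and even. The remaining claims follow from $\lambda(\sigma)=2\sigma\,b(1/\sigma)$. □

## 6 Conclusion

The monotonicity of the ROF method noise does not pass to the posterior mean. What remains is inequality (1), which is optimal over admissible potentials. For both schemes of Total Variation, the largest possible drop is of order $\sigma$. With the $\ell^1$ scheme, the discrepancy principle can have arbitrarily many solutions. A calibration by the method noise should therefore specify which solution it selects. When $\sigma\to\infty$ at a fixed level, TV-LSE becomes a weighted average whose weights depend on the image only through one scalar.

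We have not determined the best constant in the drop for Total Variation itself; for the $\ell^1$ scheme it lies between $1/9$ and $1$. We also do not know whether (U) holds for one-dimensional signals, or for the $\ell^2$ scheme on square domains.

## A Appendix

### A.1 Proof of Lemma 2(ii)

Let $\nu$ be the law with density proportional to $\exp(-\frac12\|w\|^2-b\sum|D_2w|)$. It is centered. We first show that, for every pixel,
$$\big(\mathbb E_\nu|W(x,y)|^{16}\big)^{1/16}\le Cb^{-1/3}.\tag{11}$$
By Prékopa's theorem [13], the density of a vertical difference is $e^{-b|t|}$ times an even log-concave function. Its absolute value is therefore stochastically dominated by an exponential variable of rate $b$.

Choose a vertical segment of $\ell=\lceil b^{2/3}\rceil$ pixels containing $(x,y)$. The average of $W$ on this segment has $L^{16}$ norm at most $C\ell^{-1/2}$, by Lemma 1(ii). It differs from $W(x,y)$ by at most the sum of the absolute differences along the segment, whose $L^{16}$ norm is at most $C\ell/b$. This proves (11).

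Put $B_1(w)=2\sum(D_1w)_-$. The law $\pi$ that defines $g(0)$ is proportional to $e^{-bB_1}\nu$. It minimizes $\mathrm{KL}(\cdot\,\|\,\nu)+b\,\mathbb EB_1$, where KL denotes relative entropy. The entropy inequality and Lemma 1(ii) give
$$\|g(0)\|^2=\mathbb E_\pi\langle g(0),W\rangle\le\mathrm{KL}(\pi\|\nu)+\tfrac12\|g(0)\|^2 .$$
Since $B_1\ge0$, every law $\nu'$ therefore satisfies
$$\tfrac12\|g(0)\|^2\le\mathrm{KL}(\nu'\|\nu)+b\,\mathbb E_{\nu'}B_1 .$$

Let $\nu'$ be the translate of $\nu$ by the image $a(x,y)=\delta x$, with $\delta=b^{-1/4}$. This translation does not change vertical differences, so
$$\mathrm{KL}(\nu'\|\nu)=\tfrac12\|a\|^2\le\tfrac12\,kN\,k^2b^{-1/2}.$$
Using $(t+\delta)_-\le|t|^{16}/\delta^{15}$ and (11), we get
$$b\,\mathbb E_{\nu'}B_1\le C\,kN\,b^{1-16/3+15/4}=C\,kN\,b^{-7/12}.$$
Dividing by $kN$ gives the result. □

### A.2 Proof of Lemma 3

Write $n=kN$. For a datum $z$, Lemma 1(i) with $X(w)=w$ and Jensen's inequality give
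$$\|g(z)\|^2+bB(g(z))\le n+\langle z,g(z)\rangle .$$
Hence both $g=g(\xi)$ and $g=g(0)$ satisfy
$$\tfrac12\|g\|^2+b\sum|D_2g|\le n+\tfrac12\|\xi\|^2.\tag{12}$$

Let $\ell=\lceil b^{1/3}\rceil$, and split each column into segments with lengths in $[\ell,2\ell)$. Let $P$ be the operator that averages on each segment, and let $\xi'$ be $\xi$ truncated to $[-\ell,\ell]$. Decompose
$$\xi=(\xi'-P\xi')+r,\qquad r=\xi-\xi'+P\xi' .$$
The entries of $\xi'$ are independent and centered, with variance at most $1$. Together with the Gaussian tail bound, this gives $\mathbb E\|r\|^2\le Cn/\ell$. On each segment, $\xi'-P\xi'$ has sum zero and $\ell^1$ norm at most $4\ell^2$. Therefore
$$|\langle\xi,g\rangle|\le4\ell^2\sum|D_2g|+\|r\|\,\|g\| .$$
By (12), we obtain $\mathbb E|\langle\xi,g\rangle|\le Cnb^{-1/6}$ for both choices of $g$. Lemma 1(iii) then yields
$$\mathbb E\|g(\xi)-g(0)\|^2\le Cnb^{-1/6}.$$

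The quantity to be estimated equals
$$-2\langle\xi,g(\xi)\rangle+\langle g(\xi)-g(0),\,g(\xi)+g(0)\rangle .$$
By (12) and the Cauchy–Schwarz inequality, its expected absolute value is at most $Cnb^{-1/12}$. □
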